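# The Price of Memorization: When Held-Out Training Is Optimal and ERM Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Example-specific features let a network memorize a minority group instead of learning the rule that governs it. We determine how much of the resulting damage is avoidable. Each input is an arbitrary signal of norm at most $R$ plus sub-Gaussian features with covariance proxy $\Sigma$, and some network separates the classes with margin $\gamma$. We first show that ERM with weight decay can remain at chance on a minority with order $\operatorname{tr}\Sigma/\gamma^2$ training examples, at any fixed depth and any width. We then give a black-box reduction that uses only held-out inner products and held-out errors. It needs no group annotations, and it learns every group that has
$$R^2/\gamma^2+\operatorname{tr}(\Sigma^2)/\gamma^4$$
examples, up to a squared logarithm and a factor for the architecture. When no single noise direction is comparable to the margin, no learner can do better, even with group annotations. Thus the total noise energy, which enters norm-based generalization bounds through the input norm, is a cost of ERM that another training procedure can avoid.

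## 1 Introduction

In the winter of 1955–56, Hanbury Brown and Twiss pointed two searchlight mirrors at Sirius to measure its diameter. The fluctuations they sought were far weaker than the noise of either detector. Comparing a detector with itself would have measured little but that noise, so they correlated each detector only with the other. Noise private to one detector still made the measurement slower, but it no longer biased the result.

A network trained by empirical risk minimization (ERM) does compare each example with itself. Every gradient step writes the example into the first layer, and the next forward pass reads it back. Bayat et al. (2024) showed why this matters in the presence of spurious correlations. A linear model can fit the majority with a spurious feature, fit the exceptions with their example-specific features, and never learn the core feature. They proposed memorization-aware training (MAT), which steers training with held-out predictions, and supported it with experiments. Their work leaves a basic question open: *how much of the harm done by memorization can held-out signals remove?*

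We answer this question without assuming a linear predictor, a mixture model, or a bound on the number of groups. Our contributions are the following.

- *The price that ERM pays.* Global minimizers of regularized training objectives can be at chance on a minority with order $\operatorname{tr}\Sigma/\gamma^2$ examples. This holds for deep networks, every convex nonincreasing loss and every strength of weight decay (Theorem 2.2).
- *Held-out training (HOT).* We give a polynomial-time wrapper around an arbitrary base learner that replaces $\operatorname{tr}\Sigma/\gamma^2$ by $\operatorname{tr}(\Sigma^2)/\gamma^4$ (Theorem 3.2). This is our main result. It yields a margin bound for deep networks that can stay small while the input norm diverges (Corollary 3.3).
- *The price that every learner pays.* The remaining cost is necessary up to logarithms, even when groups are annotated (Theorem 4.1).

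## 2 The Price of Memorization in ERM

**Problem Setup and Preliminaries.** We observe $n\ge3$ independent examples from a distribution $P$ on $\mathbb R^d\times\{\pm1\}$. Matrix norms are operator norms unless marked otherwise, $\operatorname{sign}(0)=1$, and $c,C$ denote positive universal constants.

**Setup 2.1 (Signal and example-specific features).** *The input is $x=s+\epsilon$, where $\|s\|\le R$ almost surely and*
$$\mathbb E\,e^{\langle u,\epsilon\rangle}\le e^{u^\top\Sigma u/2}\qquad\text{for all }u\in\mathbb R^d .$$
*The dependence among $s$, $\epsilon$ and $y$ is arbitrary. The learner sees only $(x,y)$. We write*
$$\tau^2=\operatorname{tr}(\Sigma^2),\qquad D(r)=\frac{R^2}{r^2}+\frac{\tau^2}{r^4}.$$

The signal contains all core and spurious features, including any that occur only in rare groups. A *group of mass $p$* is any distribution $G$ with $pG\le P$. This covers mixture components, and also test distributions whose density relative to $P$ is at most $1/p$. We write $\operatorname{err}_G$ for classification error under $G$.

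An *architecture* is a set $\mathcal G$ of 1-Lipschitz real functions on Euclidean spaces, each vanishing at $0$. On inputs of dimension $q$ it defines the class
$$\mathcal F_q=\{z\mapsto g(Wz):\ g\in\mathcal G,\ \|W\|_F\le1\}.$$
It has *complexity* $\kappa\ge1$ if, for all $q$, all points $z_i\in\mathbb R^q$ and independent uniform signs $\xi_i$,
$$\mathbb E\sup_{f\in\mathcal F_q}\sum_i\xi_if(z_i)\le\Big(\kappa\sum_i\|z_i\|^2\Big)^{1/2}.$$
It is *$\beta$-linear* if $\mathcal F_q$ contains $\beta\langle w,\cdot\rangle$ for every unit vector $w$.

Linear predictors have $\kappa=\beta=1$. Bias-free ReLU networks of depth $k\ge2$ and arbitrary width, with each layer of Frobenius norm at most one, have $\kappa=(1+\sqrt{2k\log2})^2\le5k$ (Golowich et al., 2018, Theorem 1). They are $2^{-k/2}$-linear, since two units can carry the positive and negative parts of $\langle w,z\rangle$.

For any 1-Lipschitz loss and $N$ examples, symmetrization and contraction bound the expected one-sided uniform deviation between empirical and population risk by
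$$2\sqrt{\kappa\,\mathbb E\|z\|^2/N}.\tag{1}$$
Finally, fix a margin $0<\gamma\le R$. The *hinge risk* of $f$ is $\mathbb E(1-yf(x)/\gamma)_+$, and $\mathrm{opt}$ is its infimum over $\mathcal F_d$ under $P$.

### 2.1 Depth and Weight Decay Do Not Prevent Memorization

We use the model of Bayat et al. with a noiseless core feature:
$$x=(y,\ \alpha a,\ \epsilon),\qquad \epsilon\sim\mathcal N(0,\Sigma).\tag{2}$$
The label $y$ is uniform. Independently of $y$, we set $a=-y$ with probability $p<1/2$ (the minority), and $a=y$ otherwise. The vector $\epsilon$ is independent of $(y,a)$. A $\beta$-linear architecture classifies every example with margin $\gamma=\beta$ by reading the first coordinate.

By *regularized ERM* we mean minimizing
$$\Phi\big(By_1f(x_1),\dots,By_nf(x_n)\big)+\Omega(B)\qquad\text{over }B\ge0,\ f\in\mathcal F_d,\tag{3}$$
and predicting with $\operatorname{sign}(Bf)$. Here $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex, permutation invariant and nonincreasing in each coordinate, and $\Omega$ is strictly increasing.

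This includes the logistic and hinge losses, their CVaR versions, and hard margin maximization. By homogeneity, weight decay on a depth-$k$ ReLU network corresponds to $\Omega(B)\propto B^{2/k}$.

**Theorem 2.2.** *Consider a $\beta$-linear architecture of complexity $\kappa$, and model (2) with $\alpha\ge80/\beta$, $np\ge1$ and $\|\Sigma\|\log n\le1$. Suppose that*
$$C\alpha^2np\ \le\ \operatorname{tr}\Sigma\ \le\ \frac{n}{C\kappa}.$$
*With probability at least $0.9$, simultaneously for all $\Phi$ and $\Omega$, every minimizer of (3) with finite objective has minority error at least $0.49$.*

For a fixed architecture and small $p$, ERM therefore still fails when the minority has order $\operatorname{tr}\Sigma$ examples. The statement is simultaneous over objectives, so tuning on an annotated validation set does not help. All proofs are in the appendix.

## 3 Held-Out Training (HOT)

HOT uses held-out information twice. It builds a representation in which no example is compared with itself. It then uses errors on unseen examples to decide where to build the next representation.

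### 3.1 Embedding the Inputs with Held-Out Inner Products

Let $X\in\mathbb R^{m\times d}$ hold $m$ inputs, and let $K$ be $XX^\top$ with its diagonal set to zero. Given $\lambda>0$, let the diagonal matrix $\Theta$ hold the eigenvalues of $K$ that are at least $\lambda$. Let $U\in\mathbb R^{m\times q}$ hold corresponding orthonormal eigenvectors. Define
$$\varphi(x)=(\Theta+\lambda I)^{-1/2}U^\top Xx\ \in\mathbb R^q.\tag{4}$$
This is a regularized form of diagonal-deleted kernel PCA (see Section 5). We need a guarantee for it that requires no eigengap and survives arbitrary bounded reweighting of the data.

**Theorem 3.1.** *There are universal constants $C_0,C_2\ge1$ such that the following holds. Let $L\ge1$, $0<r\le R$ and $LD(r)\le m\le e^L$. Let $Q$ have density at most $e^L$ relative to $P$. With $\sigma_i$ the eigenvalues of $\Sigma$, put*
$$\rho^2=R^2+L\|\Sigma\|+\sum_{i:\ \sigma_i>r^2/L}\sigma_i .$$
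*Draw the rows of $X$ independently from $Q$, and take $\lambda=C_0mr^2$. With probability at least $0.99$, both statements below hold.*

1. ***The embedding is small:*** *$q\le\rho^2/r^2$ and $\mathbb E_Q\|\varphi(x)\|^2\le37\rho^2$.*
2. ***Every first layer is preserved:*** *there is a matrix $V$ with $\|V\|\le1$ such that, for all matrices $W$,*
$$\mathbb E_Q\|Wx-WV\varphi(x)\|\le C_2\,r\,\|W\|_F .$$

The sum in $\rho^2$ is at most $L\tau^2/r^2$, and $\|\Sigma\|\le\tau\le r^2D(r)$. Therefore
$$\rho^2\le2Lr^2D(r)\le2mr^2,\qquad\text{and}\qquad\rho^2\le2R^2\ \text{ if }L\|\Sigma\|\le r^2.\tag{5}$$

**Interpretation.** Every network $g(Wx)$ on the raw inputs is imitated by the network $g(WV\varphi(x))$, which has no larger norm and reads a short vector. The theorem does not say that the signal can be reconstructed from the sample. The matrix $V$ depends on unknown features of $Q$, and the algorithm never computes it.

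### 3.2 Focusing on Held-Out Errors

Theorem 3.1 controls an average, so one embedding may discard a feature that matters only to a rare group. Errors on that group then reveal the omission. HOT resamples toward those errors and builds a new embedding. The outer loop is a capped form of boosting by filtering.

> **Algorithm 1: Held-Out Training (HOT)**
>
> **Input:** $n$ examples, a base learner $\mathcal A$, and parameters $m,N,\lambda,\delta$.
>
> - Split the data into $J=\lceil4\log_2(1/\delta)\rceil$ blocks of size $\lfloor n/J\rfloor$. Set $u_1(x,y)\equiv1$.
> - For $j=1,\dots,J$:
>   - Keep each example of block $j$ independently with probability $\delta(1+u_j(x,y))/2$.
>   - Build $\varphi_j$ by (4) from the first $m$ kept examples.
>   - Run $\mathcal A$ on the pairs $(\varphi_j(x),y)$ of the next $N$ kept examples. Let $\hat y_j$ be its output composed with $\varphi_j$. If too few examples were kept, set $\hat y_j\equiv1$.
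>   - Set $v_j=4u_j$ where $\hat y_j(x)\ne y$, and $v_j=u_j/2$ elsewhere. Set $u_{j+1}=\min(v_j,1/\delta)$.
> - Return the majority vote $\hat y$ of $\hat y_1,\dots,\hat y_J$.

Every prediction used to weight an example comes from a model that has not seen it. Apart from its $J$ calls to $\mathcal A$, the algorithm runs in polynomial time.

We ask only for constant accuracy from the base learner. Fix a tolerance $\eta\in(0,1]$ and set
$$r=\frac{\eta\gamma}{2C_2},\qquad L=\log n,\qquad m=\lceil LD(r)\rceil,\qquad\lambda=C_0mr^2 .$$
Call $\mathcal A$ *adequate with $N$ examples* if it has expected error at most $0.04$ on every distribution of $(z,y)$ for which

- $z$ has dimension $q\le\rho^2/r^2$ and $\mathbb E\|z\|^2\le37\rho^2$, and
- the infimum of the hinge risk over $\mathcal F_q$ is at most $\eta$.

**Theorem 3.2 (Main theorem).** *In Setup 2.1, take any architecture and any base learner that is adequate with $N$ examples. Let $0<\delta\le1/2$ satisfy $\delta\ge4\,\mathrm{opt}/\eta$. If*
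$$n\ \ge\ C\,\big(N+D(r)\log n\big)\,\frac{\log(1/\delta)}{\delta},$$
*then HOT satisfies $\mathbb E\operatorname{err}_P(\hat y)\le8\delta$. Consequently, for every $p$,*
$$\mathbb E\sup_{G\text{ of mass }p}\operatorname{err}_G(\hat y)\le8\delta/p .$$

When $\|\Sigma\|\log n\le r^2$, (5) shows that $N$ can be chosen independently of $\Sigma$ and $d$. The cost of example-specific features is then *additive*, whatever the base learner. We give two instances.

**Corollary 3.3 (A margin bound without the trace).** *Let the architecture have complexity $\kappa$, and let $\mathcal A$ minimize empirical hinge risk to within $0.01$. With suitable parameters, HOT satisfies*
$$\mathbb E\operatorname{err}_P(\hat y)\le C\left[\mathrm{opt}+\kappa\Big(\frac{R^2}{\gamma^2}+\frac{\operatorname{tr}(\Sigma^2)}{\gamma^4}\Big)\frac{\log^2n}{n}\right].$$

This corollary places no restriction on $\Sigma$. For linear predictors the whole procedure is efficient. The next corollary gives an efficient procedure at any depth when $R/\gamma$ is fixed.

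**Corollary 3.4 (Arbitrary upper layers).** *Let $\mathcal G$ contain all 1-Lipschitz functions vanishing at $0$, and suppose $\|\Sigma\|\log n\le c\gamma^2$. For fixed $R/\gamma$, HOT with a histogram base learner runs in time polynomial in $n$ and $d$, and*
$$\mathbb E\operatorname{err}_P(\hat y)\le C\,\mathrm{opt}+C'\Big(1+\frac{\operatorname{tr}(\Sigma^2)}{\gamma^4}\Big)\frac{\log^2n}{n},$$
*where $C'$ depends only on $R/\gamma$.*

## 4 Example-Specific Features: The Unavoidable and the Avoidable

**The unavoidable: estimating a rare feature.** Example-specific features make it harder to estimate a direction that only the minority uses. Annotations do not remove this difficulty.

**Theorem 4.1.** *Let $R\ge40\gamma$, $\|\Sigma\|\log n\le\gamma^2$, $0<p\le1/2$ and $np\le cD(\gamma)$. Consider any learner, even one that knows $\Sigma$ and the group of every training and test example. There is a distribution in Setup 2.1, with $\Sigma$ padded by zeros, such that:*

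1. *it consists of two groups of masses $1-p$ and $p$;*
2. *a linear function of norm at most one separates it with margin $\gamma$;*
3. *the learner's expected error on the second group is at least $0.45$.*

For a $\beta$-linear architecture, apply the theorem with margin $\gamma/\beta$. For ReLU networks of fixed depth on separable data, and under the hypotheses of the respective results, we obtain the following picture.

| Learner | Annotations | Minority examples $np$ |
|---|---|---|
| Regularized ERM | for tuning only | can fail at order $\operatorname{tr}\Sigma/\gamma^2$ |
| HOT | none | succeeds at order $D(\gamma)\log^2n$ |
| Any learner | training and test | can fail at order $D(\gamma)$ |

**The avoidable: total noise energy.** In model (2), take $\Sigma=d_0^{-1/2}I_{d_0}$ and $p=d_0^{-1/2}$, with the architecture and $\alpha$ fixed. Then $\operatorname{tr}\Sigma=\sqrt{d_0}$ while $\tau=1$. Regularized ERM is at chance on the minority for every $np$ between a large constant and a small multiple of $\sqrt{d_0}$. In the same range, HOT has minority error $O(\log^2 d_0/(np))$. It needs polylogarithmically many minority examples where ERM needs polynomially many.

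**Noisy labels and regression.** When substantial error is unavoidable, excess risk is the more useful criterion. One embedding then suffices, and the output is a single network.

**Proposition 4.2.** *In Setup 2.1, allow arbitrary labels and any loss that is 1-Lipschitz in the prediction and integrable at prediction $0$. Let $n\ge12$. Build $\varphi$ from half of the sample, with a suitable $\lambda$, and run ERM on the embedded other half over an architecture of complexity $\kappa$. With probability at least $0.99$ over the first half, the expected excess risk relative to $\mathcal F_d$ is at most*
$$C\sqrt\kappa\left[R\sqrt{\frac{\log n}{n}}+\Big(\frac{\operatorname{tr}(\Sigma^2)\log n}{n}\Big)^{1/4}\right].$$

On the raw inputs, (1) gives a noise term of order $\sqrt{\operatorname{tr}\Sigma/n}$. Ours is smaller once the effective dimension $(\operatorname{tr}\Sigma)^2/\tau^2$ exceeds $n\log n$.

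## 5 Related Work

**Memorization and spurious correlations.** Sagawa et al. (2020), Puli et al. (2023) and Bayat et al. (2024) prove failures of linear classifiers. The memorizing competitor in our proof of Theorem 2.2 follows the construction of Sagawa et al. What we add is an argument that transfers the failure to nonlinear minimizers and to all objectives (3) at once. LaBonte and Muthukumar (2026) study shortcut learning by SGD in an XOR model. Lai and Muthukumar (2024) give sharp worst-group rates for weighted linear interpolation, using Gaussian groups and their annotations. Using an auxiliary model's errors to guide training is the idea behind JTT (Liu et al., 2021) and, with held-out errors, XRM (Pezeshki et al., 2024) and MAT.

**Norm-based generalization.** The network bounds of Bartlett et al. (2017) and Golowich et al. (2018) scale with the input norms. For linear margin-error minimization on sub-Gaussian product distributions, Sabato et al. (2013) characterize sample complexity through tail sums of covariance eigenvalues. Corollary 3.3 instead charges small eigenvalues quadratically.

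**Squared eigenvalues.** The quantity $\operatorname{tr}(\Sigma^2)$ governs minimax classification of two Gaussians (Minsker et al., 2021), and the Gaussian part of Theorem 4.1 adapts that type of lower bound to a minority. In linear regression, the bias caused by a large trace can be reduced by negative ridge penalties (Tsigler and Bartlett, 2023), one-pass SGD (Wu et al., 2025) or corrected principal component regression (Zhao, 2026). To our knowledge, no earlier result obtains this dependence for arbitrary signal distributions and nonlinear predictors.

**Diagonal deletion and embeddings.** Diagonal deletion is a known device (Koltchinskii and Giné, 2000). Abbe et al. (2022) develop its eigenvector theory under eigengap and incoherence assumptions, with a Frobenius-norm condition on the noise, and note its leave-one-out interpretation. Theirs is the closest work to Theorem 3.1. Tong et al. (2023) study learning after ordinary PCA denoising. Representing inputs by similarities to sampled examples goes back at least to Balcan et al. (2006, 2008).

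**Boosting.** Filtering is due to Schapire (1990) and Freund (1995). Bounded weights were used by Domingo and Watanabe (2000) and Servedio (2003). Our outer loop is a variant of these methods. Its role here is to rebuild the representation on each reweighted distribution.

## 6 Conclusion

ERM pays for example-specific features through $\operatorname{tr}\Sigma$, whereas the necessary cost depends on $\operatorname{tr}(\Sigma^2)$. Held-out signals close this gap up to logarithms, without annotations and for nonlinear predictors.

The results have limits. They analyze HOT and give no guarantee for MAT itself. Theorem 2.2 concerns global minimizers, so it does not cover early-stopped or one-pass training. HOT assumes a fully connected first layer, and it leaves nonconvex optimization to the base learner. Its group guarantee is informative only for groups whose mass is well above $\mathrm{opt}$. A natural next question is whether a single network, trained with a logit shift as in MAT, can attain the same rate.

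# Appendix

## A Proof of Theorem 2.2

Write $\nu=\operatorname{tr}\Sigma$. The hypotheses give $\nu\ge C\alpha^2$. Let $I$ be the set of minority indices and put $\zeta_i=y_i\epsilon_i$. The $\zeta_i$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $I$.

### A.1 A memorizing competitor

We use three events, each failing with probability at most $0.01$.

First, $|I|\le100np$, by Markov's inequality.

Second, Lemma 1 of Laurent and Massart (2000) gives
$$\Pr\Big(\big|\|\zeta_i\|^2-\nu\big|>2\tau\sqrt t+2\|\Sigma\|t\Big)\le2e^{-t}.$$
Take $t=6\log n$ and use $\tau^2\le\nu/\log n$. For large $C$, a union bound gives $2\nu/3\le\|\zeta_i\|^2\le4\nu/3$ for all $i$.

Third, put $c_j=\langle\zeta_j,\sum_{i\in I\setminus\{j\}}\zeta_i\rangle$. Given $I$ and $\zeta_j$, this is a centered Gaussian of variance at most $|I|\,\|\zeta_j\|^2/\log n$. A union bound gives $|c_j|\le4\sqrt{|I|}\,\|\zeta_j\|$ for all $j$. On the second event this is at most $5\sqrt{|I|\nu}$.

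On these events, let $u=(3\alpha/\nu)\sum_{i\in I}\zeta_i$. For large $C$ we have $(3\alpha/\nu)|c_j|\le\alpha/2$, and
$$\|u\|^2=\frac{3\alpha}{\nu}\sum_{j\in I}\langle u,\zeta_j\rangle\le\frac{3\alpha}{\nu}\cdot100np\cdot\frac{9\alpha}2\le1 .$$
The vector $w=(0,1,u)$ has norm at most $2$. Its margin is at least $\alpha-\alpha/2$ on majority examples, and at least $-\alpha+2\alpha-\alpha/2$ on minority examples. Hence $f_0=\beta\langle w/\|w\|,\cdot\rangle\in\mathcal F_d$ has all training margins at least $\beta\alpha/4\ge20$.

### A.2 Every minimizer has a large average margin

Let $(B,f)$ minimize (3). If $B=0$, the classifier is constant and has minority error $1/2$. So let $B>0$, and put $M=\frac1n\sum_iy_if(x_i)$.

Convexity and permutation invariance show that the loss of $Bf$ is at least $\Phi(BM,\dots,BM)$. Suppose $M<20$, and set $B'=B\max(M,0)/20<B$. Every margin of $B'f_0$ is at least $BM$. Thus $(B',f_0)$ has no larger loss and a strictly smaller penalty, a contradiction. Hence $M\ge20$.

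The supremum over $\mathcal F_d$ of empirical minus population average margin is nonnegative, since $0\in\mathcal F_d$. By (1), its expectation is at most $2\sqrt{\kappa(1+\alpha^2+\nu)/n}\le0.01$. With probability at least $0.99$ it is at most $1$, and then $\mathbb E\,yf(x)\ge19$.

### A.3 A large average margin forces minority errors

Define
$$\Delta_+(\epsilon)=f(1,\alpha,\epsilon)-f(-1,-\alpha,\epsilon),\qquad\Delta_-(\epsilon)=f(1,-\alpha,\epsilon)-f(-1,\alpha,\epsilon).$$
Since $f$ is 1-Lipschitz in its first coordinate, $\Delta_++\Delta_-\le4$. Therefore
$$38\le(1-p)\mathbb E\Delta_++p\,\mathbb E\Delta_-\le4-(1-2p)\mathbb E\Delta_- ,$$
so $\mathbb E\Delta_-\le-34$.

The function $\Delta_-$ is 2-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}\Delta_-\le4\|\Sigma\|\le4$. By Chebyshev's inequality, $\Pr(\Delta_-<0)\ge0.99$. Whenever $\Delta_-(\epsilon)<0$, at least one of the two minority inputs with that $\epsilon$ is misclassified. The minority error is thus at least $0.49$.

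None of the four events used depends on $\Phi$ or $\Omega$. ∎

## B Proof of Theorem 3.1

Expectations in this section are under $Q$ unless marked otherwise. Under $Q$, the vector $\epsilon$ need not be centered.

### B.1 Noise under a change of measure

**Lemma B.1.** *Let $\Xi$ have independent rows $\epsilon_1,\dots,\epsilon_m$ drawn under $Q$. For a fixed matrix $Y$, put $G=Y^\top\Sigma Y$. Then*
$$\mathbb E\max_i\|Y^\top\epsilon_i\|^2\le2\operatorname{tr}G+8L\|G\|,\qquad\mathbb E\|\Xi Y\|^2\le8\operatorname{tr}G+42mL\|G\| .$$
*In particular, $\mathbb E\,\epsilon\epsilon^\top\preceq10L\Sigma$.*

*Proof.* We may assume $G\ne0$. Put $\theta=1/(4\|G\|)$, and suppose a vector $v$ satisfies $\mathbb E_Pe^{\langle u,v\rangle}\le e^{u^\top Gu/2}$ for all $u$. Following Hsu et al. (2012), introduce an independent standard Gaussian vector $\omega$. Then
$$\mathbb E_Pe^{\theta\|v\|^2}=\mathbb E_\omega\mathbb E_Pe^{\sqrt{2\theta}\langle\omega,v\rangle}\le\det(I-2\theta G)^{-1/2}\le e^{2\theta\operatorname{tr}G}.$$

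Apply this to $v=Y^\top\epsilon_i$. Jensen's inequality and the density bound give
$$\exp\big(\theta\,\mathbb E\max_i\|Y^\top\epsilon_i\|^2\big)\le me^Le^{2\theta\operatorname{tr}G}.$$
Since $m\le e^L$, the first claim follows. Taking $Y$ to be a vector gives the last claim.

For the second claim, take a $1/2$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points $b$. Then $\|\Xi Y\|\le2\max_b\|v_b\|$, where $v_b=Y^\top\Xi^\top b$. Under $P^m$, each $v_b$ satisfies the hypothesis on $v$. The density of $Q^m$ is at most $e^{mL}$, so the same argument yields
$$\mathbb E\max_b\|v_b\|^2\le2\operatorname{tr}G+4m(L+\log5)\|G\| .\qquad∎$$

### B.2 Head and tail

Let $\Pi$ be the orthogonal projection onto the sum of two subspaces:

- the span of the eigenvectors of $\Sigma$ with eigenvalue above $r^2/L$;
- the span of the eigenvectors of $\mathbb E\,ss^\top$ with eigenvalue above $r^2$.

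Write $h=\Pi x$ and $t=(I-\Pi)x$, and correspondingly $X=H+T$. By orthogonality,
$$XX^\top=HH^\top+TT^\top,\qquad Xx=Hh+Tt .$$

**The head.** The second subspace adds at most $R^2/r^2$ dimensions orthogonal to the first. Each contributes at most $r^2/L$ to $\operatorname{tr}(\Pi\Sigma)$. Hence $\operatorname{tr}(\Pi\Sigma)+L\|\Sigma\|\le\rho^2$, and Lemma B.1 gives
$$\mathbb E\|h\|^2\le\mathbb E\max_i\|h_i\|^2\le18\rho^2.\tag{6}$$
Define
$$Z=\sup_{\|w\|\le1}\Big(\mathbb E|\langle w,h\rangle|-\frac1m\sum_i|\langle w,h_i\rangle|\Big)\ge0 .$$
Symmetrization, contraction and (5) give
$$\mathbb EZ\le2\sqrt{18\rho^2/m}\le12r.\tag{7}$$

**The tail.** Let primes denote projection by $I-\Pi$, so that $t=s'+\epsilon'$ and $T=S'+\Xi'$. Put $M'=\mathbb E\,s's'^\top$ and $\Sigma'=(I-\Pi)\Sigma(I-\Pi)$. By construction and $m\ge LD(r)$,
$$\|M'\|\le r^2,\qquad\operatorname{tr}M'\le R^2\le\frac{mr^2}L,\qquad\|\Sigma'\|\le\frac{r^2}L,\qquad\operatorname{tr}(\Sigma'^2)\le\tau^2\le\frac{mr^4}L .$$
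Let $\Gamma=\mathbb E\,tt^\top$. Lemma B.1 gives $\Gamma\preceq2M'+20L\Sigma'$, so
$$\|\Gamma\|\le22r^2,\qquad\operatorname{tr}(\Sigma'\Gamma)\le22mr^4.\tag{8}$$
Write $\operatorname{off}(\cdot)$ for a matrix with its diagonal set to zero.

**Lemma B.2.** *We have $\mathbb E\|T\Gamma T^\top\|\le Cmr^4$ and $\mathbb E\|\operatorname{off}(TT^\top)\|\le Cmr^2$.*

*Proof.* Rudelson's (1999) inequality, applied in the span of fixed vectors $z_1,\dots,z_m$, states that
$$\mathbb E_\xi\Big\|\sum_i\xi_iz_iz_i^\top\Big\|\le C\sqrt{\log(2m)}\,\max_i\|z_i\|\,\Big\|\sum_iz_iz_i^\top\Big\|^{1/2}.$$
With symmetrization, it gives $\mathbb E\|S'\|^2\le mr^2+CR\sqrt L\,(\mathbb E\|S'\|^2)^{1/2}$. Since $R^2L\le mr^2$,
$$\mathbb E\|S'\|^2\le Cmr^2.\tag{9}$$
By (8) and (9), $\mathbb E\|S'\Gamma^{1/2}\|^2\le Cmr^4$. By (8) and Lemma B.1,
$$\mathbb E\|\Xi'\Gamma^{1/2}\|^2\le8\operatorname{tr}(\Sigma'\Gamma)+42mL\|\Sigma'\|\|\Gamma\|\le Cmr^4 .$$
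Together these prove the first claim.

For the second claim we decouple. Let $P_I$ be the coordinate projection onto a uniformly random subset $I\subseteq[m]$. Then
$$\operatorname{off}(TT^\top)=4\,\mathbb E_I\big[P_ITT^\top P_{I^c}\big].$$
Let $\tilde T=\tilde S'+\tilde\Xi'$ be an independent copy of $T$. For fixed $I$, the matrix in brackets has the law of $P_IT\tilde T^\top P_{I^c}$. Consequently
$$\mathbb E\|\operatorname{off}(TT^\top)\|\le4\,\mathbb E\|T\tilde T^\top\|\le4\,\mathbb E\Big(\|S'\tilde S'^\top\|+\|\tilde\Xi'S'^\top\|+\|\Xi'\tilde T^\top\|\Big).$$
The first term has expectation at most $Cmr^2$, by (9).

For a fixed $m\times d$ matrix $Y$, Lemma B.1 gives
$$\mathbb E\|\Xi'Y^\top\|^2\le50mL\,\|Y\Sigma'^{1/2}\|^2,\tag{10}$$
because the trace of $Y\Sigma'Y^\top$ is at most $m$ times its norm. Moreover, (9) and Lemma B.1 give
$$\mathbb E\|S'\Sigma'^{1/2}\|^2\le\frac{Cmr^4}L,\qquad\mathbb E\|\Xi'\Sigma'^{1/2}\|^2\le8\tau^2+\frac{42mr^4}L\le\frac{50mr^4}L .$$
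Hence also $\mathbb E\|T\Sigma'^{1/2}\|^2\le Cmr^4/L$. Apply (10) to $\tilde\Xi'$ conditionally on $Y=S'$, and to $\Xi'$ conditionally on $Y=\tilde T$. The remaining two terms then have second moments at most $Cm^2r^4$. ∎

### B.3 The embedding

We have $K=HH^\top+\Delta$, where $\Delta=\operatorname{off}(TT^\top)-\operatorname{diag}(\|h_i\|^2)$. By (5)–(7), Lemma B.2 and Markov's inequality, there is a universal $C_1\ge1$ such that, with probability at least $0.99$,
$$\max_i\|h_i\|^2\le C_1\rho^2,\qquad\|\Delta\|\le C_1mr^2,\qquad\|T\Gamma T^\top\|\le C_1mr^4,\qquad Z\le C_1r .$$
Fix such a sample and set $C_0=2C_1$, so that $\|\Delta\|\le\lambda/2$. Then
$$K+\lambda I=HH^\top+\Lambda,\qquad\text{where }\Lambda=\Delta+\lambda I\ \text{ satisfies }\ \tfrac\lambda2I\preceq\Lambda\preceq\tfrac{3\lambda}2I .$$
Put $A=U(\Theta+\lambda I)^{-1/2}$ and $V=H^\top A$. Then
$$\|A\|^2\le\frac1{2\lambda},\qquad V^\top V\preceq A^\top(K+\lambda I)A=I .$$
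The embedding decomposes as
$$\varphi(x)=V^\top h+e,\qquad e=A^\top Tt,\qquad\mathbb E\,ee^\top=A^\top T\Gamma T^\top A\preceq\frac{r^2}4I .$$

**Part 1.** By Weyl's inequality, $HH^\top$ has at least $q$ eigenvalues of size at least $\lambda/2$. Its trace is at most $C_1m\rho^2$, so $q\le\rho^2/r^2$. With (6), this gives $\mathbb E\|\varphi(x)\|^2\le36\rho^2+qr^2/2\le37\rho^2$.

**Part 2.** Put $B=I-VV^\top$, so that $\|B\|\le1$ and
$$x-V\varphi(x)=t-Ve+Bh .$$
Since $(K+\lambda I)AA^\top=UU^\top$,
$$HB=H-(K+\lambda I-\Lambda)AA^\top H=(I-UU^\top)H+\Lambda AV^\top .$$
On the orthogonal complement of the columns of $U$, the quadratic form of $HH^\top=K-\Delta$ is at most $3\lambda/2$. Hence
$$\|HB\|\le\sqrt{3\lambda/2}+\frac{3\lambda/2}{\sqrt{2\lambda}}\le3\sqrt\lambda .$$
For every unit vector $w$, the definition of $Z$ now gives
$$\mathbb E|\langle w,Bh\rangle|\le\frac{\|HBw\|}{\sqrt m}+Z\le Cr .$$
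Also $\mathbb E|\langle w,t\rangle|\le\sqrt{22}\,r$ and $\mathbb E|\langle w,Ve\rangle|\le r/2$. Thus, for all $w$,
$$\mathbb E|\langle w,x-V\varphi(x)\rangle|\le Cr\|w\| .$$
Finally, a standard Gaussian vector $\omega$ satisfies $\|Wz\|=\sqrt{\pi/2}\;\mathbb E_\omega|\langle W^\top\omega,z\rangle|$ and $\mathbb E\|W^\top\omega\|\le\|W\|_F$. Take $w=W^\top\omega$ above and average over $\omega$. This proves Part 2. ∎

## C Proof of Theorem 3.2

### C.1 One round

Condition on the rounds before $j$, and put $a_j=\mathbb E_Pu_j$. The kept examples of block $j$ are independent draws from the distribution $Q_j$ with density
$$\frac{dQ_j}{dP}=\frac{1+u_j}{1+a_j}\le\frac2\delta .$$
For large $C$, the sample-size condition gives $2/\delta\le n=e^L$ and $m\le n$. Theorem 3.1 therefore applies to $Q_j$.

Each example is kept with probability at least $\delta/2$. For large $C$, the expected number kept is at least $\max\{2(m+N),40\}$. By Chernoff's bound, too few are kept with probability at most $e^{-5}<0.01$. Conditioning on the number kept does not change their distribution.

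Suppose the conclusion of Theorem 3.1 holds. For any $g(W\cdot)\in\mathcal F_d$, the function $g(WV\cdot)$ belongs to $\mathcal F_q$, and
$$\mathbb E_{Q_j}\Big(1-\frac{y\,g(WV\varphi_j(x))}\gamma\Big)_+\le\frac2\delta\,\mathbb E_P\Big(1-\frac{y\,g(Wx)}\gamma\Big)_++\frac{C_2r}\gamma .$$
The infimum of the right side is $2\,\mathrm{opt}/\delta+\eta/2\le\eta$. The embedded distribution thus meets all the conditions for adequacy, and the $N$ examples given to $\mathcal A$ are independent of $\varphi_j$. Adding the two failure probabilities,
$$\mathbb E\big[\operatorname{err}_{Q_j}(\hat y_j)\mid\text{past}\big]\le0.04+0.01+0.01\le\tfrac1{16}.\tag{11}$$

### C.2 All rounds

We have $v_j\le u_j/2+4(1+u_j)\mathbf 1\{\hat y_j(x)\ne y\}$. By (11),
$$\mathbb E\big[\mathbb E_Pv_j\mid\text{past}\big]\le\frac{a_j}2+\frac{1+a_j}4 .$$
Since $a_1=1$ and $a_{j+1}\le\mathbb E_Pv_j$, induction gives $\mathbb E\,\mathbb E_Pv_j\le1$ for every $j$.

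Draw an independent test example, and let $b$ count the rounds in which $v_j>1/\delta$ at that example. Markov's inequality gives $\mathbb Eb\le J\delta$. In each such round, the cap reduces the weight by a factor of at most $4$.

If the vote is wrong, at least $J/2$ of the classifiers are wrong. In that case
$$2^{J/4}\ge\frac1\delta\ge u_{J+1}\ge4^{J/2}\,2^{-J/2}\,4^{-b},$$
which forces $b\ge J/8$. By Markov's inequality, this has probability at most $8\delta$.

The group statement follows from $\operatorname{err}_G\le\operatorname{err}_P/p$. ∎

## D Proofs of the Consequences

**Proof of Corollary 3.3.** Take $\eta=0.02$. By (1), the expected hinge risk of the base learner is at most
$$0.02+0.01+\frac2\gamma\sqrt{\frac{37\kappa\rho^2}N}.$$
Hinge risk bounds classification error, so the learner is adequate with $N=\lceil C\kappa\rho^2/\gamma^2\rceil$. By (5), $N+D(r)\log n\le C\kappa D(\gamma)\log n$.

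Choose $\delta$ to be a large constant times $\mathrm{opt}+\kappa D(\gamma)\log^2n/n$. If $\delta>1/2$, the claim is trivial. Otherwise $\log(1/\delta)\le\log n$, and Theorem 3.2 applies. ∎

**Proof of Corollary 3.4.** Take $\eta=0.004$. For small $c$, (5) gives $\rho^2\le2R^2$, so $q\le CR^2/\gamma^2$. Use a grid to partition the ball of radius $150R$ in $\mathbb R^q$ into cells of diameter less than $\gamma$. Treat the exterior, which has mass below $0.01$, as one more cell. The number of cells is bounded in terms of $R/\gamma$.

Some $f\in\mathcal F_q$ has hinge risk at most $0.005$, so $yf(z)\ge\gamma/2$ outside a set of mass $0.01$. Since $f$ is 1-Lipschitz, two such examples in the same interior cell have the same label. Hence some rule that is constant on cells has error at most $0.02$.

The cellwise majority is ERM over this finite class. It has expected error at most $0.04$ once $N$ is a constant times the number of cells. Apply Theorem 3.2, choosing $\delta$ as in the previous proof. ∎

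**Proof of Proposition 4.2.** Theorem 3.1 does not involve the labels. Take $Q=P$, $L=\log n$ and $m=\lfloor n/2\rfloor\ge2L$. Set
$$r^2=\frac{2LR^2}m+\tau\sqrt{\frac{2L}m}.$$
Use $\max(R,r)$ as the bound on the signal. Each of the two terms of $LD(r)$ is then at most $m/2$, so Theorem 3.1 applies.

By Part 2, embedding increases the best achievable risk by at most $C_2r$. By Part 1, (1) and (5), ERM adds at most $2\sqrt{37\kappa\rho^2/m}\le C\sqrt\kappa\,r$ in expectation. ∎

## E Proof of Theorem 4.1

Rescale so that $\gamma=1$. Let $e_0,e_1,\dots$ be unit vectors in the padded coordinates. In both constructions, majority examples have uniform labels, $x=2ye_0$ and $\epsilon=0$. They carry no information about the minority.

**Case 1: $R^2\ge\tau^2$.** Let $k=\lfloor R^2/2\rfloor$, and draw uniform signs $\xi_1,\dots,\xi_k$. A minority example is $(Re_i,\xi_i)$, with $i$ uniform in $[k]$ and $\epsilon=0$. The vector $e_0/\sqrt2+\sum_i\xi_ie_i/R$ has norm at most $1$ and margin at least $1$.

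A minority test point is absent from the sample with probability at least $1-np/k$, and its label is then uniform given the sample. For small $c$, the error averaged over the signs is at least $(1-np/k)/2\ge0.45$. Some choice of signs attains this.

**Case 2: $\tau^2>R^2$.** We first analyze an idealized model. Draw $\mu\sim\mathcal N(0,400\,\Sigma^2/\tau^2)$. A minority example has a uniform label and $x=y\mu+\epsilon$, with independent $\epsilon\sim\mathcal N(0,\Sigma)$.

Work in the eigenbasis of $\Sigma$, omitting zero eigenvalues. The prior variances are $b_i=400\sigma_i^2/\tau^2$. Given $k$ minority examples, the posterior of $\mu$ is Gaussian with diagonal covariance $\Psi$ and a mean $\bar\mu$ satisfying
$$\mathbb E[\bar\mu_i^2\mid k]=\frac{kb_i^2}{kb_i+\sigma_i}\le\frac{kb_i^2}{\sigma_i}.$$
Given the sample and its own label $y$, a minority test input has law $\mathcal N(y\bar\mu,\Sigma+\Psi)$. The Bayes error is therefore
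$$\Pr\big(\mathcal N(0,1)>\chi\big)\ge\frac12-\frac\chi{\sqrt{2\pi}},\qquad\text{where }\chi^2=\bar\mu^\top(\Sigma+\Psi)^{-1}\bar\mu .$$
Since $\mathbb Ek=np\le2c\tau^2$,
$$\mathbb E\chi^2\le np\sum_i\frac{b_i^2}{\sigma_i^2}=\frac{400^2\,np}{\tau^2}\le2\cdot400^2c .$$
For small $c$, every learner has average minority error at least $0.49$ in the idealized model.

It remains to enforce the norm and margin conditions. We have $\mathbb E\|\mu\|^2=400$ and $\operatorname{Var}\|\mu\|^2\le2\cdot400^2/\tau^2$, using $\|\Sigma\|\le1$. Since $\tau\ge40$, Chebyshev's inequality gives $10\le\|\mu\|\le40\le R$ with probability at least $0.99$.

For such $\mu$, put $\hat\mu=\mu/\|\mu\|$, and replace $\epsilon$ by $0$ whenever $|\langle\epsilon,\hat\mu\rangle|>5$. The modified noise is symmetric, and the replacement can only decrease $\cosh\langle u,\epsilon\rangle$. It therefore satisfies Setup 2.1. The unit vector $(e_0+\hat\mu)/\sqrt2$ now has margin at least $1$ on both groups.

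The replacement affects one of the $n$ training examples or the test example with probability at most $2(n+1)n^{-25/2}\le0.01$. Hence some admissible $\mu$ gives expected minority error at least $0.49-0.01-0.01\ge0.45$. ∎
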